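# When Two-Cycles Force Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution is *self-referential* on a directed graph if it is the product of its own conditionals, each variable given its parents. Everett and Fischer showed that on a single two-cycle this forces independence. We ask which other graphs force independence, and give four results. First, if finely tuned distributions are allowed, only disjoint unions of cliques of two-cycles do. Second, if the factorization must survive perturbing the noise of an underlying causal model, the answer is exactly the weakly chordal graphs, with each edge read as a two-cycle. No linearity is assumed. Third, we find the fewest values per variable with which a ring of $n$ two-cycles can carry such robust dependence. It is the least prime power that is at least $\ell-1$, where $\ell$ is the least divisor of $n-2$ exceeding two. Fourth, this ring forces self-referential Gaussian vectors to be independent exactly when $n-2$ is a power of two.

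## 1 Introduction

### 1.1 Motivation

Everett and Fischer (2020) proved that $p(x,y)=p(x|y)p(y|x)$ implies $p(x,y)=p(x)p(y)$. They treated one cycle at a time and left overlapping cycles open. One might expect their theorem to apply edge by edge, so that a network in which every influence is mutual could carry no dependence.

Five variables on a ring show otherwise. With indices modulo 5, the equations

$$X_i=X_{i-1}+X_{i+1}+E_i$$

have the unique solution $X_i=E_i-E_{i-2}-E_{i+2}$. Let the $E_i$ be independent standard Gaussians. Neither neighbor of $X_i$ involves $E_i$, so $p(x_i|x_{i-1},x_{i+1})$ is the density of $E_i$ at $x_i-x_{i-1}-x_{i+1}$. The change of variables and its inverse are integer matrices, so the determinant is $\pm1$. Hence $p$ is the product of its five conditionals. Yet neighbors have correlation $1/3$.

We ask which graphs admit such examples and which force independence.

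### 1.2 Two-Cycles in Statistical Learning

On a graph of two-cycles, the product of conditionals has the form of the pseudolikelihood of Besag (1975), although we do not assume a Markov field. Matúš and Strohmeier (1998) compared four notions of factorization over directed graphs and showed that small state spaces can allow a circuit to be broken. Theirs is the closest precedent we know for Theorem 3. Baier et al. (2023) studied when a joint distribution is consistent with the tables of a cyclic network.

For linear models, our question concerns a matrix and its inverse with complementary zero patterns. Such matrices have identity relative gain array, an object studied by Johnson and Shapiro (1986). Boege et al. (2021, Corollary 3.24) show that a positive definite matrix of this kind is diagonal, whatever the pattern. Our matrices need not be symmetric or definite. The linear case of Theorem 2 determines the symmetric patterns for which the conclusion survives.

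### 1.3 Two-Cycles in Causal Learning

Separation criteria for cyclic causal models were developed by Spirtes (1995), Forré and Mooij (2017), and Ferradini et al. (2025). They never separate adjacent variables, so they do not detect the independence studied here.

If causal mechanisms vary independently, a structural property of a model should not rely on one particular noise distribution. We show that self-reference is structural in this sense exactly when the noise of a variable never affects its parents. In the pentagon, the effects that would return to the parents cancel. Our results determine where such cancellation is possible and, on rings, how many states it requires.

We borrow three tools. Weakly chordal graphs and their two-pairs come from Hayward (1985), Hayward et al. (1989), and Spinrad and Sritharan (1995). Recovering an abelian group from parallel classes follows the classical treatment of translation planes (André, 1954). The Chebyshev-type polynomials in the appendices are those used by Jones (1983).

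## 2 Results

Let $G$ be a finite directed graph without loops. A distribution $p$ is **self-referential** on $G$ if

$$p(x)=\prod_v p(x_v|x_{\mathrm{pa}(v)}).\tag{1}$$

Discrete distributions have finite state spaces and are strictly positive. Gaussians are nondegenerate, and each Gaussian variable may be a vector unless we say otherwise. Independence means mutual independence.

We call $G$ **symmetric** if every edge lies on a two-cycle, and we then view it as undirected. It is **weakly chordal** if neither it nor its complement has an induced cycle of length at least five. The **ring** $C_n$ is the symmetric cycle on $n$ vertices.

The first theorem is an elementary baseline. It extends the entropy argument of Everett and Fischer, and for one clique it amounts to the vanishing of the dual total correlation of Han (1978).

**Theorem 1.** *Every discrete self-referential distribution on $G$ has independent variables if and only if $G$ is symmetric and is a disjoint union of cliques.*

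*Proof.* Taking expected logarithms in (1) gives

$$H(X)=\sum_v H(X_v|X_{\mathrm{pa}(v)}).\tag{2}$$

Suppose $G$ is a disjoint union of cliques $K$. By (1), the blocks $X_K$ are independent. For any $v\in K$, the chain rule starting at $v$ gives

$$H(X_K)\ \ge\ H(X_v)+\sum_{u\in K\setminus v}H(X_u|X_{K\setminus u})\ \ge\ \sum_{u\in K}H(X_u|X_{K\setminus u}).$$

By (2), equality holds in every block. So each $X_v$ is independent of the rest of its block.

Any other graph has a one-way edge $a\to b$ or an induced path $a\rightleftarrows b\rightleftarrows c$. Let the variables other than $X_b$ be independent uniform bits. Set $X_b=X_a+E$ or $X_b=X_a+X_c+E$ modulo 2, respectively, where $E$ is an independent bit with mean $1/3$. Every variable except $X_b$ is independent of its parents, and (1) follows. The variables are dependent. ∎

The path example relies on exactly uniform bits. To exclude such tuning, define a **causal model** on $G$ to be a system of equations

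$$x_v=f_v(x_{\mathrm{pa}(v)},e_v),\qquad x_v\in\mathcal X_v,\quad e_v\in\mathcal E_v,$$

with two properties:

- **(M1)** For every $e$ there is exactly one solution $x=g(e)$.
- **(M2)** Every map $f_v(x_{\mathrm{pa}(v)},\cdot)$ is onto $\mathcal X_v$.

Given (M1), property (M2) says that every configuration can occur.

If all these sets are finite, independent noises with strictly positive laws $\pi=(\pi_v)$ give $X=g(E)$ a strictly positive law $p_\pi$. We call a finite model **robustly self-referential** if $p_\pi$ satisfies (1) for a set of $\pi$ of positive Lebesgue measure in the product of simplices. We call it **dependent** if some $p_\pi$ has dependent variables.

**Theorem 2.** *For a directed graph $G$, the following are equivalent.*

*(a) $G$ is symmetric and weakly chordal.*

*(b) No robustly self-referential model on $G$ is dependent.*

*(c) Every Gaussian with $p(x)\propto\prod_v p(x_v|x_{\mathrm{pa}(v)})$ has independent variables.*

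Condition (a) can be tested in polynomial time (Spinrad and Sritharan, 1995). Appendix A contains the complete proof.

*Proof sketch.* In both (b) and (c), self-reference means that no noise affects the parents of its own variable. A weakly chordal graph that is not complete has two nonadjacent vertices separated by their common neighbors. Splicing two solutions along this separator shows that neither vertex's noise affects the other vertex. We may therefore join them by a two-cycle. Repeating this reaches the complete graph, where each noise affects only its own variable. Conversely, every long ring carries a linear example, and inverting its matrix gives an example on the complement. ∎

The next theorem gives the number of states needed on a ring. Its lower bound covers arbitrary mechanisms and arbitrarily large noise sets.

**Theorem 3.** *Let $n\ge5$, and let $\ell$ be the least divisor of $n-2$ with $\ell\ge3$. The ring $C_n$ has a dependent, robustly self-referential model with at most $q$ values per variable if and only if some prime power $Q$ satisfies $\ell-1\le Q\le q$.*

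The number $\ell$ is 4 or an odd prime. So the least $q$ is $\ell-1$ when $\ell$ is 4 or a Fermat prime, and is $\ell$ otherwise. Appendix B contains the complete proof.

*Proof sketch.* After merging values that neighbors cannot distinguish, every mechanism becomes a Latin square. We unroll the ring into a line and partition the solutions by their value at position $k$. These partitions repeat with period $n-2$, while the equations repeat with period $n$. Changes of noise generate symmetries of the partitions. Unless $3\mid n-2$, these symmetries make the solution set an abelian group. Within it we find a projective line over a field of size $Q\le q$ that has at least $\ell$ points. Linear models attain the bound. ∎

Theorem 2(c) allows a normalizing constant. Requiring the constant to be 1 introduces a different arithmetic condition.

**Theorem 4.** *Let $n\ge3$. The ring $C_n$ has a self-referential Gaussian with dependent variables if and only if $n-2\notin\{1,2,4,8,\dots\}$. It has one with scalar variables if and only if $3\mid n-2$.*

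Appendix C contains the complete proof.

*Proof sketch.* For a dependent Gaussian, the normalizing constant is a nonempty product of factors $\big(2\cos\frac{\pi j}{n-2}\big)^{-(n-2)}$ with $0<j<(n-2)/2$. Every such product occurs, and scalar variables allow only one factor. If $n-2$ is a power of two, the numbers $2\cos\frac{\pi j}{n-2}$ are algebraic integers that are not units, so the product cannot be 1. Otherwise a trigonometric identity gives a product equal to 1. ∎

The table lists the first cases of Theorems 3 and 4.

| Ring length $n$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|
| Fewest values for robust dependence | 2 | 3 | 4 | 2 | 7 | 3 | 2 | 4 | 11 |
| Dependent Gaussian scalars | yes | no | no | yes | no | no | yes | no | no |
| Dependent Gaussian vectors | yes | no | yes | yes | yes | no | yes | yes | yes |

## 3 Future Work

Theorem 2 covers all directed graphs, but Theorems 3 and 4 cover only rings. We do not know the fewest values needed on a general graph, or which graphs force independence of exactly normalized Gaussians. It would also be useful to know which individual pairs must remain independent in robust models on graphs that are not weakly chordal.

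## 4 Conclusion

For robust models, the independence forced by one two-cycle extends to the weakly chordal networks of two-cycles and to no other graph. On a long ring, variables can influence one another while every effect returning to a parent cancels. The divisors of $n-2$ determine the size of the smallest discrete example, and nonlinear mechanisms never make it smaller than linear ones do. They also determine whether an exact Gaussian example exists.

## A Proof of Theorem 2

A causal model has **no return** if $g_u$ does not depend on $e_v$ whenever $u\in\mathrm{pa}(v)$. It is **trivial** if each $g_v$ depends on $e_v$ alone. Trivial models have independent variables.

We often use the following consequence of (M1) and (M2). If a configuration $x$ satisfies some of the equations with given noise values, the other noise values can be chosen so that $x=g(e)$. We call this *completing the noise*.

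**Lemma 1.** *A finite model is robustly self-referential if and only if it has no return.*

*Proof.* By (M1) and independence of the noises,

$$p_\pi(x)=\prod_v\pi_v\{e_v:f_v(x_{\mathrm{pa}(v)},e_v)=x_v\}.$$

With no return, $E_v$ is independent of $X_{\mathrm{pa}(v)}$, so the $v$th factor is $p_\pi(x_v|x_{\mathrm{pa}(v)})$. Thus (1) holds for all $\pi$.

Conversely, (1) is polynomial in $\pi$ after clearing denominators. If it holds on a set of positive measure, it holds for all positive $\pi$. By continuity, (2) then holds for all $\pi$, including those with zeros.

Make $E_v$ uniform and fix the other noises at arbitrary values. For $u\ne v$, the variable $X_u$ is now a function of its parents. So (2) gives

$$H(X_v|X_{\mathrm{pa}(v)})=H(X)\ge H(X_{\mathrm{pa}(v)})+H(X_v|X_{\mathrm{pa}(v)}).$$

Hence $X_{\mathrm{pa}(v)}$ is constant as $e_v$ varies. ∎

Call an invertible block matrix $M$ over a field **admissible** for $G$ if its diagonal blocks are identities and, for $u\ne v$,

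$$M_{vu}=0\ \text{ if }u\notin\mathrm{pa}(v),\qquad (M^{-1})_{uv}=0\ \text{ if }u\in\mathrm{pa}(v).$$

Then $x=(I-M)x+e$ is a causal model with no return. The diagonal blocks of $MM^{-1}=I$ show that $(M^{-1})_{vv}=I$.

Over a finite field, an admissible $M\ne I$ with scalar blocks gives a dependent model. Indeed, $p_\pi(x_v|x_{\mathrm{pa}(v)})=\pi_v((Mx)_v)$. This varies with the parents if row $v$ has a nonzero off-diagonal entry and $\pi_v$ is not uniform.

**Lemma 2.** *Up to translation, the Gaussians satisfying $p(x)=\kappa\prod_vp(x_v|x_{\mathrm{pa}(v)})$ for a constant $\kappa$ are the laws of $M^{-1}E$, where $M$ is real and admissible and the $E_v$ are independent Gaussians. Moreover $\kappa=|\det M|$, and the variables are independent if and only if $M=I$.*

*Proof.* Center $X$. Let $E_v=(MX)_v$ be the residual from regressing $X_v$ on its parents, and let $\varphi_v$ be its density. The hypothesis reads $p(x)=\kappa\prod_v\varphi_v((Mx)_v)$. Integrability forces $M$ to be invertible. A change of variables shows that the $E_v$ are independent and that $\kappa=|\det M|$. For $u\in\mathrm{pa}(v)$,

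$$0=\mathrm{Cov}(X_u,E_v)=(M^{-1})_{uv}\,\mathrm{Cov}(E_v),$$

so $M$ is admissible.

Conversely, admissibility makes $E_v$ independent of $X_{\mathrm{pa}(v)}$, so the conditionals are $\varphi_v((Mx)_v)$. Finally, independent variables have zero regression coefficients, and $M=I$ gives $X=E$. ∎

A **two-pair** is a pair of nonadjacent vertices such that every induced path between them has exactly two edges. We use two published facts:

- Every weakly chordal graph that is not complete has a two-pair (Hayward et al., 1989).
- Joining a two-pair by an edge preserves weak chordality (Spinrad and Sritharan, 1995).

**Lemma 3.** *Consider a causal model with no return on a symmetric graph, with state spaces of any cardinality. If $\{a,b\}$ is a two-pair, then $g_b$ does not depend on $e_a$.*

*Proof.* Let $S$ be the set of common neighbors of $a$ and $b$. It separates them, since a shortest path avoiding $S$ would be induced and have at least three edges. Let $A$ be the component of $a$ in $G-S$, and let $B$ consist of the vertices outside $A\cup S$. Thus $b\in B$.

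Let $e,e'$ differ only at $a$, and put $x=g(e)$ and $x'=g(e')$. No return gives $x_S=x'_S$. Form the configuration $z=(x_A,x_S,x'_B)$.

An equation in $A$ involves only $A\cup S$, where $z$ agrees with $x$. An equation in $B$ involves only $B\cup S$, where $z$ agrees with $x'$. Since $e_B=e'_B$, the configuration $z$ satisfies all these equations with noise $e$.

Completing the noise gives $z=g(e'')$, where $e''$ differs from $e$ only on $S$. Every vertex of $S$ is adjacent to $b$, so $g_b$ ignores those noises. Therefore $x'_b=g_b(e'')=g_b(e)=x_b$. ∎

From now on, $n\ge5$ and $m=n-2$ unless stated otherwise. For a matrix on $C_n$, write $a_i=-M_{i,i-1}$ and $b_i=-M_{i,i+1}$, with indices modulo $n$. Define polynomials by

$$u_0=0,\qquad u_1=1,\qquad u_{k+1}(c)=u_k(c)-c\,u_{k-1}(c).$$

For $k\ge1$ we have $u_k(0)=1$ and $\deg u_k\le\lfloor(k-1)/2\rfloor$. Induction also gives

$$u_k\!\left(\frac{\zeta}{(1+\zeta)^2}\right)=\frac{1-\zeta^k}{(1-\zeta)(1+\zeta)^{k-1}}\quad(\zeta\ne\pm1),\qquad u_k(1/4)=\frac{k}{2^{k-1}},\tag{3}$$

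the latter in characteristic other than 2.

**Lemma 4.** *If $u_m$ has a root $c$ in a field $K$, then $C_n$ has an admissible matrix over $K$ with scalar blocks and $a_{i+1}b_i=c\neq0$ for all $i$.*

*Proof.* We have $c\ne0$ because $u_m(0)=1$. Also $u_{m+1}(c)\ne0$, since otherwise running the recurrence backward would give $u_1=0$. Choose $b_0,\dots,b_{n-1}$ with product $-c\,u_{m+1}(c)$, and set $a_{i+1}=c/b_i$.

Put $y_0=1$ and $y_k=-c\,u_{k-1}(c)$ for $k\ge1$, so that $y_k=cy_{k-1}+y_{k+1}$. The numbers $x_k=y_k/(b_0\cdots b_{k-1})$ satisfy

$$x_k=a_kx_{k-1}+b_kx_{k+1}\quad(0<k<n),\qquad x_0=x_n=1,\qquad x_1=x_{n-1}=0.$$

Thus $Mx$ is the unit vector at vertex 0, and $x$ vanishes at both neighbors of 0. The conditions on $a_i,b_i$ are invariant under rotation, so the same holds at every vertex. Hence $M$ is invertible and admissible. ∎

**Theorem 2 (restated).** *The following are equivalent: (a) $G$ is symmetric and weakly chordal; (b) no robustly self-referential model on $G$ is dependent; (c) every Gaussian proportional to the product of its conditionals on $G$ has independent variables.*

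*Proof.* Assume (a). By Lemmas 1 and 2, it suffices to show that every model with no return is trivial. If $G$ is not complete, join a two-pair by a two-cycle, and let the two mechanisms ignore their new inputs. By Lemma 3, applied in both directions, the model still has no return. The graph is still weakly chordal. Repeating this reaches the complete graph, on which no return means triviality.

Now assume (a) fails. It suffices to find admissible matrices $M\ne I$ with scalar blocks, over $\mathbb R$ and over some finite field. We may work on an induced subgraph and extend by the identity. There are three cases.

- For a one-way edge $u\to v$, let $M_{vu}=-1$ be the only nonzero off-diagonal entry.
- For an induced $C_n$ with $n\ge5$, take $\zeta$ of order $m$ and $c=\zeta/(1+\zeta)^2$, and apply (3) and Lemma 4. Some finite field contains such a $\zeta$. For $\zeta=e^{2\pi i/m}$, the number $c$ is real.
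- For an induced complement of $C_n$, take the inverse of an admissible $M\ne I$ for $C_n$. It has unit diagonal, and inversion exchanges the two zero conditions. ∎

## B Proof of Theorem 3

Write the equations on the ring as $x_i=f_i(x_{i-1},x_{i+1},e_i)$. No return and (M2) give the following move.

$(\ast)$ *From any solution, changing $e_i$ alone can move $x_i$ to any prescribed value while leaving $x_{i-1}$ and $x_{i+1}$ fixed.*

**Lemma 5.** *Suppose $C_n$ has a nontrivial model with no return and at most $q$ values per variable. Then it has one in which every $f_i(\cdot,\cdot,e_i)$ is a Latin square of one common order $r$, with $2\le r\le q$.*

*Proof.* Suppose $f_{i-1}(s,u,\alpha)=f_{i-1}(s,u',\alpha)$ for some $s,\alpha$ and distinct $u,u'\in\mathcal X_i$. We claim that $f_{i+1}(u,t,\beta)=f_{i+1}(u',t,\beta)$ for all $t,\beta$.

Since $n\ge5$, we can choose a configuration $x$ with

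$$(x_{i-2},\dots,x_{i+2})=\big(s,\ f_{i-1}(s,u,\alpha),\ u,\ f_{i+1}(u,t,\beta),\ t\big).$$

Complete the noise so that $x=g(e)$ with $e_{i-1}=\alpha$ and $e_{i+1}=\beta$. Replacing $u$ by $u'$ at position $i$ can violate only equations $i$ and $i+1$. The resulting configuration is therefore $g(e')$, with $e'$ differing from $e$ only at those positions.

Restore $e'_{i+1}$ to $\beta$, and call the new solution $y$. Comparison with $g(e')$ gives $y_i=u'$ and $y_{i+2}=t$. The noise of $y$ differs from $e$ only at $i$, so $y_{i+1}=x_{i+1}$. Equation $i+1$ for $y$ proves the claim.

The mirror image of the claim also holds. So a single coincidence, on either side, implies that neither neighboring mechanism ever distinguishes $u$ from $u'$.

Merge these two values. Solutions project to solutions, and each merged solution lifts uniquely through equation $i$. Thus (M1), (M2) and no return are preserved. If the merged model were trivial, each original $g_j$ with $j\ne i$ would depend only on $e_j$. Then $g_i$ would depend only on $e_{i-1},e_i,e_{i+1}$, and by no return only on $e_i$. So nontriviality is preserved too.

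After finitely many merges, every $f_i(\cdot,\cdot,e_i)$ is injective in each argument. Hence $|\mathcal X_{i\pm1}|\le|\mathcal X_i|$ for all $i$. All state spaces have the same size $r$, and nontriviality gives $r\ge2$. ∎

Fix such a model and repeat its mechanisms periodically along $\mathbb Z$. For a noise sequence $e=(e_k)_{k\in\mathbb Z}$, not necessarily periodic, let $\mathcal S(e)$ be the set of two-sided solutions. By the Latin property,

$$x\mapsto(x_j,x_k)\ \text{ is a bijection }\ \mathcal S(e)\to\mathcal X_j\times\mathcal X_k\quad\text{if }|j-k|\in\{1,2\}.\tag{4}$$

Let $L_k$ be the partition of $\mathcal S(e)$ by the value of $x_k$. Let $\Gamma$ be the group of permutations of $\mathcal S(e)$ that permute the classes of every $L_k$. Let $\Gamma_k$ be the normal subgroup that maps each class of $L_k$ to itself.

**Lemma 6.** *For all $e$ and $k$, we have $L_{k+m}=L_k$, and $\Gamma_k$ is transitive on each class of $L_k$.*

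*Proof.* Let $x,y\in\mathcal S(e)$ satisfy $x_{j+1}=y_{j+1}$. Read $x_j,\dots,x_{j+n-1}$ as a configuration on the ring. It satisfies equations $j+1,\dots,j+n-2$, and we complete the noise at the other two vertices.

Use $(\ast)$ to move the value at $j$ to $y_j$. The new solution agrees with $y$ at $j$ and $j+1$. By the Latin property, it agrees with $y$ through $j+n-1$. That position is adjacent to $j$ on the ring, so its value has not moved. Hence $y_{j+n-1}=x_{j+n-1}$. Thus $L_{j+1}$ refines $L_{j+1+m}$. Both have $r$ classes, so they are equal.

Now let $x,y\in\mathcal S(e)$ satisfy $x_k=y_k$. Let $z$ agree with $x$ up to $k$ and with $y$ from $k$ onward. By (M2), $z\in\mathcal S(e')$ for some $e'$ differing from $e$ only at $k$.

By (4), there are bijections $\lambda,\rho:\mathcal S(e)\to\mathcal S(e')$ such that $\lambda$ keeps all coordinates up to $k$ and $\rho$ keeps all coordinates from $k$ onward. Each matches the partitions $L_j$ of the two spaces for a half-line of indices, and hence for all $j$ by periodicity. Both keep coordinate $k$. So $\rho^{-1}\lambda\in\Gamma_k$, and it sends $x$ to $y$ because $\lambda x=z=\rho y$. ∎

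Let $|j-k|\in\{1,2\}$. By (4), $\Gamma_j\cap\Gamma_k=1$, so these normal subgroups commute elementwise. By (4) and Lemma 6, $\Gamma_j\Gamma_k$ is transitive on $\mathcal S(e)$.

**Lemma 7.** *If $3\nmid m$, then every $\Gamma_k$ is abelian.*

*Proof.* Fix $x\in\mathcal S(e)$ and $\alpha\in\Gamma_0$. Choose $\beta\in\Gamma_3$ and $\delta\in\Gamma_2$ with $\beta\delta x=\alpha x$. Then $\sigma=(\beta\delta)^{-1}\alpha$ fixes $x$ and commutes with $\Gamma_1$. It therefore fixes every point of the $L_1$-class of $x$. That class meets every class of $L_0$ and of $L_2$, so $\sigma\in\Gamma_0\cap\Gamma_2=1$.

Thus $\alpha=\beta\delta$. The element $\delta=\beta^{-1}\alpha$ commutes with $\Gamma_2$. Since it lies in $\Gamma_2$, it also commutes with $\Gamma_3$. So every element of $\Gamma_0$ is an element of $\Gamma_3$ times a central element of $\Gamma_2\Gamma_3$. The commutator subgroups therefore satisfy $\Gamma_0'\subseteq\Gamma_3'$.

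The same argument gives $\Gamma_k'\subseteq\Gamma_{k+3}'$ for every $k$. Since $\Gamma_{k+m}=\Gamma_k$ and 3 is invertible modulo $m$, iteration gives $\Gamma_k'\subseteq\Gamma_k\cap\Gamma_{k+1}=1$. ∎

**Theorem 3 (restated).** *Let $\ell$ be the least divisor of $m$ with $\ell\ge3$. The ring $C_n$ has a dependent, robustly self-referential model with at most $q$ values per variable if and only if some prime power $Q$ satisfies $\ell-1\le Q\le q$.*

*Proof.* **Construction.** It suffices to treat the least prime power $Q\ge\ell-1$. By Lemma 4, we need a root of $u_m$ in $\mathbb F_Q$.

If $Q=\ell-1$, choose $\zeta\in\mathbb F_{Q^2}$ of order $\ell$. Then $\zeta^Q=\zeta^{-1}$, so $c=1/(2+\zeta+\zeta^{-1})$ lies in $\mathbb F_Q$. Otherwise $Q=\ell$ is an odd prime dividing $m$, and we take $c=1/4$. In both cases $u_m(c)=0$ by (3).

**Lower bound.** By Lemmas 1 and 5, we may assume the model is Latin of order $r$, with $2\le r\le q$. If $3\mid m$, then $Q=2$ works. So assume $3\nmid m$.

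Fix an $n$-periodic noise sequence, with solution set $\mathcal S$. Define the permutation $T$ of $\mathcal S$ by $(Tx)_k=x_{k+n}$. By (M1), it has exactly one fixed point $x^*$. It carries $L_{k+n}=L_{k+2}$ to $L_k$, so $T\Gamma_{k+2}T^{-1}=\Gamma_k$.

By Lemma 7, $A=\Gamma_0\Gamma_1$ is abelian and transitive. Such a permutation group is regular and is its own centralizer. Hence $\Gamma_2\subseteq A$, and the transitive subgroup $\Gamma_1\Gamma_2$ equals $A$. Continuing, and using periodicity, $A=\Gamma_k\Gamma_{k+1}$ for every $k$.

Identify $A$ with $\mathcal S$ by $h\mapsto hx^*$, and write it additively. Then $\Gamma_k=\{x:x_k=x_k^*\}$ has order $r$, and its cosets are the classes of $L_k$. Since $T$ normalizes $A$ and fixes $x^*$, it becomes an automorphism with $T\Gamma_{k+2}=\Gamma_k$. The map $R=T-1$ is also an automorphism, because $T$ has only one fixed point.

We claim that $R\Gamma_{k+1}=\Gamma_k$. Let $x\in\Gamma_{k+1}$. Starting from $x^*$ on the ring, use $(\ast)$ to move the value at $k$ to $x_k$. The periodic extension of the result agrees with $x$ at $k$ and $k+1$, and satisfies the original equations $k+1,\dots,k+n-1$. It therefore agrees with $x$ at $k+n$, which gives $x_{k+n}=x_k$. So $Tx-x\in\Gamma_k$, and the claim follows by counting.

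Choose a prime $P\mid r$, and let $U_k=\{x\in\Gamma_k:Px=0\}$. These are nonzero vector spaces over $\mathbb F_P$. The map $W=T^{-1}R^2$ preserves $U_0$. Let $w$ be an eigenvalue of $W$ on $U_0$, and put $K=\mathbb F_P(w)$. Its degree over $\mathbb F_P$ is at most $\dim U_0$, so

$$Q:=|K|\le|U_0|\le r.$$

Extend scalars to $K$, and take an eigenvector $v\in U_0$ for $w$. Since $R^2=TW$, we have $R^2v=w(Rv+v)$. So the span $\Pi$ of $v$ and $Rv$ is invariant under $R$.

Now $R^jv\in U_{-j}$, and both $U_{-1}$ and $U_{-2}$ meet $U_0$ trivially. Hence $\Pi$ is a plane, $\Pi\cap U_0=Kv$, and neither $R$ nor $R^2$ fixes the line $Kv$. But $R^m$ does fix it, because $U_{-m}=U_0$.

The orbit of $Kv$ under $R$ therefore has a length $d\ge3$ dividing $m$. The plane $\Pi$ has $Q+1$ lines through the origin, so $\ell\le d\le Q+1$. ∎

## C Proof of Theorem 4

Let $M$ be a real admissible matrix for $C_n$, with blocks of any sizes, and let $N=M^{-1}$. Put $c_i=b_ia_{i+1}$.

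**Lemma 8.** *We have $c_{i+1}=a_{i+1}b_i$ and $c_0\,u_m(c_0)=0$. All the $c_i$ have the same multiset $\Lambda$ of nonzero complex eigenvalues, and $\Lambda$ is empty if and only if $M=I$.*

*Proof.* Recall that $N_{ii}=I$ and $N_{i,i\pm1}=0$. The blocks $(i,i\pm1)$ of $MN=I$ and the block $(i+1,i)$ of $NM=I$ give

$$a_i=-b_iN_{i+1,i-1},\qquad b_i=-a_iN_{i-1,i+1},\qquad a_{i+1}=-N_{i+1,i-1}b_{i-1}.\tag{5}$$

The first and third identities give $b_ia_{i+1}=a_ib_{i-1}$. Thus $c_{i+1}=a_{i+1}b_i$. Consequently $c_i$ and $c_{i+1}$ have the same nonzero eigenvalues with algebraic multiplicity, and $c_ib_i=b_ic_{i+1}$.

Put $y_k=b_0\cdots b_{k-1}N_{k,0}$. For $0<k<n$, multiply $N_{k,0}=a_kN_{k-1,0}+b_kN_{k+1,0}$ on the left by $b_0\cdots b_{k-1}$. This gives $y_k=c_0y_{k-1}+y_{k+1}$. Since $y_0=I$ and $y_1=0$, we get $y_k=-c_0u_{k-1}(c_0)$ for $1\le k\le n$. Now $y_{n-1}=0$ gives $c_0u_m(c_0)=0$. The same holds at every vertex.

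If $\Lambda$ is empty, then $u_m(c_i)$ is invertible, so every $c_i$ is zero. The block $(i+1,i-1)$ of $MN=I$ gives $N_{i+1,i-1}=b_{i+1}N_{i+2,i-1}$. With (5), this yields

$$a_i=-b_ib_{i+1}N_{i+2,i-1}=c_iN_{i,i+2}N_{i+2,i-1}=0.$$

Then $b_i=0$ by (5), so $M=I$. The converse is immediate. ∎

By (3) and the degree bound, the complex roots of $u_m$ are exactly

$$\lambda_j=\frac1{4\cos^2(\pi j/m)},\qquad 0<j<m/2.$$

By Lemma 8, every member of $\Lambda$ is one of these.

**Lemma 9.** *Counting multiplicities,* $\displaystyle|\det M|=\prod_{\lambda_j\in\Lambda}\big(2\cos(\pi j/m)\big)^{-m}$.

*Proof.* Since $N_{00}=I$, Jacobi's complementary minor identity shows that $\det M$ equals the principal minor of $M$ on blocks $1,\dots,n-1$. This submatrix is block tridiagonal. Multiply its off-diagonal blocks by a small number $t$. Block elimination then has pivots

$$D_1=I,\qquad D_{k+1}=I-t^2a_{k+1}D_k^{-1}b_k.$$

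The rational functions $s_k=u_{k+1}/u_k$ satisfy $s_1=1$, $s_k(0)=1$ and $s_{k+1}(z)=1-z/s_k(z)$. Using $c_kb_k=b_kc_{k+1}$, induction gives $D_k=s_k(t^2c_k)$. The determinant is therefore

$$\prod_{k=1}^{n-1}\prod_{\lambda\in\Lambda}s_k(t^2\lambda)=\prod_{\lambda\in\Lambda}u_{m+2}(t^2\lambda).$$

The determinant and the right side are polynomials in $t$, so they agree at $t=1$. Finally, $u_m(\lambda_j)=0$ gives $u_{m+2}(\lambda_j)=u_{m+1}(\lambda_j)$. By (3), this equals $(1+\zeta)^{-m}$ with $\zeta=e^{2\pi ij/m}$, and $|1+\zeta|=2\cos(\pi j/m)$. ∎

**Theorem 4 (restated).** *For $n\ge3$, the ring $C_n$ has a self-referential Gaussian with dependent variables if and only if $n-2\notin\{1,2,4,8,\dots\}$. It has one with scalar variables if and only if $3\mid n-2$.*

*Proof.* The rings $C_3$ and $C_4$ are weakly chordal, so Theorem 2 covers them. Let $n\ge5$. By Lemmas 2, 8 and 9, we need an admissible matrix with $\Lambda$ nonempty and

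$$\prod_{\lambda_j\in\Lambda}2\cos(\pi j/m)=1.\tag{6}$$

Lemma 4 realizes each single $\lambda_j$ with scalar blocks. Direct sums realize every finite multiset of them.

With scalar variables, $\Lambda$ has at most one element. Then (6) says $j/m=1/3$, which is possible exactly when $3\mid m$.

Suppose $m$ has an odd divisor $d\ge3$. Evaluating $1+z+\dots+z^{d-1}$ at $z=-1$ gives $\prod_{k=1}^{d-1}(1+e^{2\pi ik/d})=1$. Pairing conjugate factors gives

$$\prod_{k=1}^{(d-1)/2}2\cos(\pi k/d)=1.$$

So the indices $j=km/d$, for $1\le k\le(d-1)/2$, satisfy (6).

Suppose instead that $m$ is a power of two. For $\zeta=e^{2\pi ij/m}$ with $0<j<m/2$, the number $-\zeta$ is a primitive $2^s$th root of unity for some $s\ge2$. The norm of $1+\zeta$ from $\mathbb Q(\zeta)$ to $\mathbb Q$ is the cyclotomic value $\Phi_{2^s}(1)=2$. Hence $1+\zeta$ is an algebraic integer that is not a unit. Squaring (6) would write 1 as a nonempty product of factors $(1+\zeta)(1+\zeta^{-1})$, making each $1+\zeta$ a unit. So (6) is impossible. ∎
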